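# A Short Convergence Proof for the Normal Conical Algorithm with Simplicial and Double-Simplicial Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen, Jaumard, Meyer and Tuy minimize a concave function over a polytope by a conical branch-and-bound algorithm in which each cone refines the simplicial bound of its father. We give a short, self-contained proof of their convergence theorem. It compares the gauge of one level set with the variance of the subdivision point. As in the original proof, every infinite branch must contain infinitely many bisections, with ratios bounded away from zero. The further assumption of infinitely many ω-subdivisions is not needed. Short proofs are also given for the two procedures that compute the best bounds.

**Keywords:** Concave Minimization, Conical Algorithm, Normal Subdivision, Gauge, Convergence.

**Résumé**

Nous donnons une preuve courte et autonome de la convergence de l'algorithme conique de Hansen, Jaumard, Meyer et Tuy. Elle compare la jauge d'un ensemble de niveau à la variance du point de subdivision. Comme dans la preuve originale, toute branche infinie doit contenir une infinité de bissections, de rapports minorés par une constante strictement positive.

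**Mots clés:** minimisation concave, algorithme conique, subdivision normale, jauge, convergence.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be concave and let $P$ be a full dimensional polytope. The problem studied here is

$$(CP)\qquad f^*=\min\{f(x)\mid x\in P\}.$$

Conical methods for $(CP)$ go back to Tuy [9], and their branch-and-bound form to Thoai and Tuy [8]. A cone is usually split either by bisecting a longest edge of its base, or through the solution $\omega$ of the linear program that gave its bound. The normal rules of Tuy [10] mix the two operations. Convergence with ω-subdivisions alone was proved by Jaumard and Meyer [4] and by Locatelli [6], and again by Kuno and Ishihama [5]. These three papers address a different rule from ours, and we do not use their results.

Hansen, Jaumard, Meyer and Tuy [3] designed two procedures, BSB and BDSB, for computing the best bound obtainable from one or two simplices. Their main result [3, Theorem 5] is the convergence of a normal conical algorithm, CBB, built on these procedures. Its proof starts from a theorem of Tuy on the vertices of the limit of nested simplices [3, Proposition 7]. It then extracts several subsequences and follows the finite and infinite extensions of the edges separately to the limit.

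We prove the same theorem, for the normal rules specified in Paragraph 3.1, without any of these steps. The idea is to attach to each cone one number, the variance of the point where the ray through $\omega$ meets the base. If the lower bounds stall below the incumbent value, this variance stays away from zero. But then the subdivisions stop creating long edges, while every bisection destroys one, which is impossible.

Several ingredients are borrowed. Counting long edges is the device behind Tuy's exhaustiveness results [11, 12], which are the closest earlier arguments. There the subdivision point is measured by its largest distance to a vertex. Writing the coefficients of a cut as values of a gauge is standard for intersection cuts [1]. The variance identity (4) is the classical parallel axis formula. Our treatment of BSB and BDSB follows the usual analysis of Dinkelbach-type methods [2]. Our contribution is to use the variance to control both the edge lengths and the value of the linear program, so that no limit simplex is needed.

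Section 2 describes the bounds, proves an inequality for one pass of BSB (Proposition 1), and reproves the convergence of both procedures. Section 3 contains the variance estimate (Proposition 2) and the main theorem, whose proof uses only these two propositions. Section 4 concludes.

## 2 The two classes of lower bounds

We place the origin at an interior point of $P$. Throughout, $K$ is a cone with apex $0$ and linearly independent generators $u^1,\dots,u^n$.

### 2.1 Gauges and extensions

For $t<f(0)$, the set $\{f\ge t\}$ is closed and convex, and $0$ is in its interior. Its gauge is

$$p_t(x)=\inf\{s>0\mid f(x/s)\ge t\}.$$

We need two elementary facts (see, e.g., [7] for gauges).

**(G1)** The function $p_t$ is finite, nonnegative and sublinear, hence Lipschitz. If $f(x)>t$, then $p_t(x)<1$.

**(G2)** If $f$ is nondecreasing along the ray through $u$, then $p_t(u)=0$ for all $t$. Otherwise $f$ tends to $-\infty$ along this ray, and $p_t(u)$ is positive and strictly increasing in $t$. The point $u/p_t(u)$, called the *$t$-extension*, then has value $t$.

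Let $J$ be the set of indices $j$ for which $u^j$ falls under the second case of (G2).

### 2.2 Simplicial bound

Call a linear form $a$ *admissible* for $K$ if $a\ge0$ on $K$ and $a\le1$ on $K\cap P$. Its simplicial bound is

$$SLB(a)=\inf\{f(x)\mid x\in K,\ ax\le1\}.$$

This is a lower bound for $f$ on $K\cap P$, and it is at most $f(0)$.

**Procedure BSB.** A *pass* starts from a level $t<f(0)$. Let $\ell_t$ be the linear form with $\ell_t(u^j)=p_t(u^j)$ for all $j$, and solve

$$c=c(t)=\max\{\ell_t(x)\mid x\in K\cap P\},$$

obtaining an optimal point $\omega$. If $J=\emptyset$, then $c=0$ and the pass returns $\gamma=f(0)$. Otherwise $c>0$, the form $\ell_t/c$ is admissible, and the pass returns

$$\gamma=SLB(\ell_t/c)=\min\Big\{f(0),\ \min_{j\in J}f(cy^j)\Big\},\qquad y^j=u^j/p_t(u^j).$$

The procedure stops if $c=1$ or $\gamma=f(0)$. If not, the next pass starts from $\gamma$.

**Proposition 1** *Let $t<f(0)$ be at most some simplicial bound of a cone $\tilde K\supseteq K$, possibly $K$ itself. Then the pass on $K$ from level $t$ satisfies*

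$$c\le1\qquad\text{and}\qquad\gamma-t\ge(1-c)\,(f(0)-t).\tag{1}$$

**Proof:**
Let $\tilde a$ be the form giving that bound. If $x\in\tilde K$ and $s>\tilde ax$, then $f(x/s)\ge t$. Hence $p_t\le\tilde a$ on $\tilde K$. In particular $\ell_t\le\tilde a$ at the generators of $K$, hence on $K$, and so $c\le1$. By concavity, $f(0)$ and all the $f(cy^j)$ are at least $ct+(1-c)f(0)$. ∎

The next result is Theorem 3 of [3].

**Theorem 1** *Let $J\neq\emptyset$. The forms produced by BSB end at, or converge to, an admissible form maximizing $SLB$.*

**Proof:**
By (1), the returned bounds $\gamma_k$ are nondecreasing. Let $\gamma^*$ be their limit or last value. If $\gamma^*=f(0)$, no bound is larger. Otherwise the procedure stops with $c(\gamma^*)=1$, or (1) gives $c(\gamma_k)\to1$. In both cases (G2) yields $c(s)>c(\gamma^*)\ge1$ for $\gamma^*<s<f(0)$. By Proposition 1, no simplicial bound exceeds $\gamma^*$.

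Suppose the procedure is infinite. The numbers $c(\gamma_k)\in(0,1]$ and $p_{\gamma_k}(u^j)$ are nondecreasing. The latter are bounded, because $P$ contains a positive multiple of $u^j$. So the forms converge to an admissible $a$. Any $x\in K$ with $ax<1$ lies in all the late simplices, whence $f(x)\ge\gamma^*$. By continuity, $SLB(a)\ge\gamma^*$. ∎

### 2.3 Double-simplicial bound

Let $K'\supseteq K\cap P$ be a cone with apex $z'$ and independent generators $u'^1,\dots,u'^n$, such that $K\cap K'$ is bounded. Define $J'$ for $K'$ as $J$ was defined for $K$, and put $m=\min\{f(0),f(z')\}$. Let

$$D=\{(a,b)\mid au^j\ge0,\ au'^j\le0\ (j=1,\dots,n),\ az'=1,\ 0\le b\le1\}.$$

This set is compact, since $0\le ax\le1$ on the full dimensional set $K\cap K'$. For $(a,b)\in D$, the bound $DSLB(a,b)$ is the infimum of $f$ over

$$\{0,z'\}\cup\{x\in K\mid ax<b\}\cup\{x\in K'\mid ax>b\}.$$

The double-simplicial bounds proper are those with $0<b<1$. As in [3], the procedure may also use $b=0$ or $b=1$.

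For $t<m$, let $\lambda_j(t)u^j$ and $z'+\lambda'_j(t)u'^j$ be the points of value $t$ on the edges indexed by $J$ and $J'$. Then $DSLB(a,b)\ge t$ if and only if the following system holds with $\xi=0$:

$$\lambda_j(t)\,au^j\ge b+\xi\quad(j\in J),\qquad-\lambda'_j(t)\,au'^j\ge1-b+\xi\quad(j\in J').\tag{2}$$

**Procedure BDSB.** Start from a finite bound $t=DSLB(a,b)$. While $t<m$, maximize $\xi$ subject to (2) and $(a,b)\in D$. Stop if $\xi=0$, and otherwise replace $t$ by the new $DSLB(a,b)$.

The next result is Theorem 4 of [3].

**Theorem 2** *The last pair produced by BDSB, or any cluster point of its pairs if it is infinite, gives a bound at least as large as that of every $(a,b)\in D$ with $0<b<1$.*

**Proof:**
Suppose a pass has $\xi>0$. By (2), its hyperplane meets each edge indexed by $J$ or $J'$ at most a fraction $1/(1+\xi)$ of the way from the apex to the point of value $t$. By concavity, the new bound $\gamma$ satisfies

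$$\gamma-t\ge\frac{\xi}{1+\xi}\,(m-t).\tag{3}$$

Let $\gamma^*$ be the limit or last value of the bounds. If $\gamma^*=m$, no bound is larger. Otherwise the optimal values $\xi$ reach $0$ or, by (3), tend to $0$. A pair with $0<b<1$ and $DSLB(a,b)>\gamma^*$ would satisfy (2) with some $\xi>0$ at level $\gamma^*$. It would do so with the same $\xi$ at all lower levels, which is a contradiction.

Finally, the strict inequalities defining $DSLB$ persist under small changes of $(a,b)$. So every cluster point has a bound of at least $\gamma^*$. ∎

## 3 The branch-and-bound algorithm

### 3.1 Subdivisions

Each initial cone is generated by a simplex, its *base*. The base of a subcone $K$ is its intersection $U=\operatorname{conv}\{u^1,\dots,u^n\}$ with that simplex. Let $\delta(U)$ be the diameter of $U$, which is the length of a longest edge.

Let $v=\sum_j\mu_ju^j$ be a point of $U$, written in barycentric coordinates. *Subdividing through $v$* creates one son for each $\mu_j>0$, in which $v$ replaces $u^j$. This is a *bisection* of ratio $\alpha\in(0,\frac12]$ if $v$ divides a longest edge in the proportion $\alpha:1-\alpha$. It is an *ω-subdivision* if $v$ is on the ray through the point $\omega$ computed for $K$.

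A rule is *normal* if it uses only these two operations, and every infinite branch contains infinitely many bisections, with ratios bounded away from $0$. The condition on the ratios enters [3] through its Proposition 7. That paper also requires infinitely many ω-subdivisions on each infinite branch, which we do not.

Define the *variance* of $v$ in $U$ by

$$\sigma(U,v)=\sum_j\mu_j\|u^j-v\|^2 .$$

Expanding the squares gives, for every $x\in U$,

$$\|x-v\|^2+\sigma(U,v)=\sum_j\mu_j\|x-u^j\|^2\le\delta(U)^2.\tag{4}$$

**Proposition 2** *Let $w_k\in U_k$, where each $U_{k+1}$ is a son of $U_k$ in a bisection or in the subdivision through $w_k$. If there are infinitely many bisections, all of ratio at least $\alpha_0>0$, then $\liminf_k\sigma(U_k,w_k)=0$.*

**Proof:**
Suppose that $\sigma(U_k,w_k)\ge\eta>0$ for all large $k$. By (4), the diameters $\delta_k=\delta(U_k)$ decrease to a limit $\delta$ with $\delta^2\ge\eta$. A bisection point has variance $\alpha(1-\alpha)\delta_k^2\ge\alpha_0\eta/2$. So for large $k$ the subdivision point $v_k$, of either kind, has variance at least $\alpha_0\eta/2$. By (4) again, for large $k$,

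$$\|x-v_k\|^2\le\delta_k^2-\alpha_0\eta/2<\delta^2\qquad\text{for all }x\in U_k.$$

From then on, no edge of length at least $\delta$ is created. Each bisection removes one such edge, and a simplex has finitely many edges. This is a contradiction. ∎

### 3.2 Algorithm

We recall the algorithm of [3]. To *bound* a cone $K$ is to run a finite positive number of passes of BSB on it. The last pass gives $\gamma(K)$ and $\omega(K)$. If $f(\omega(K))$ is less than the incumbent value $\bar f=f(\bar x)$, then $\omega(K)$ becomes the incumbent $\bar x$. The stored bound $\underline f(K)$ is the largest of $\gamma(K)$, the stored bound of the father if there is one, and an optional double-simplicial bound. We use only that

$$\gamma(K)\le\underline f(K)\le\min_{K\cap P}f.$$

**Algorithm CBB**

**Step 1 (initialization):** Fix $\varepsilon\ge0$ and a normal rule. Let $\mathcal L$ be a partition of $\mathbb R^n$ into $n+1$ cones. Let $\bar x$ be the best of the points where their edges leave $P$. Bound these cones, starting from any levels below $f(0)$, and go to Step 4.

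**Step 2 (subdivision):** Choose $\tilde K\in\mathcal L$ with least $\underline f(\tilde K)$. Replace it by its sons under the rule.

**Step 3 (bounding):** Bound each son, starting BSB from the level $\gamma(\tilde K)$.

**Step 4 (fathoming):** Remove from $\mathcal L$ the cones with $\underline f(K)\ge\bar f-\varepsilon$. Stop if $\mathcal L$ is empty, and otherwise go to Step 2.

By concavity, $\bar f\le f(0)$ from the start. We apply Step 4 to the initial cones as well, so that BSB is never started at level $f(0)$. One may also, as in [3], take for origin a nondegenerate vertex of $P$, with a single initial cone. Nothing below changes, provided this vertex is a candidate for the first incumbent.

### 3.3 Convergence

**Theorem 3** ([3, Theorem 5]) *Let CBB use a normal rule, as defined in Paragraph 3.1. If it stops, $\bar x$ is an $\varepsilon$-optimal solution of $(CP)$. If it does not stop, then $\varepsilon=0$ and every cluster point of the incumbents is a global minimizer.*

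**Proof:**
After Step 4, each point of $P$ lies in a cone of $\mathcal L$ or has value at least $\bar f-\varepsilon$. This proves the first assertion. It also shows that every selected cone satisfies

$$\gamma(\tilde K)\le\underline f(\tilde K)\le\min\{\bar f-\varepsilon,\ f^*\}.\tag{5}$$

Indeed, $\tilde K$ survived Step 4, and either a minimizer lies in a cone of $\mathcal L$, or $f^*\ge\bar f-\varepsilon$.

Suppose the algorithm is infinite, and let $\bar f_\infty$ be the limit of the incumbent values. By König's lemma, there is an infinite branch $K_0\supseteq K_1\supseteq\cdots$ of selected cones, with bases $U_k$. Let $t_k,c_k,\omega_k,\gamma_k$ be the data of the last pass on $K_k$. Proposition 1, applied to each pass in turn, gives $\gamma_{k-1}\le t_k\le\gamma_k$. So $\gamma_k$ increases to a limit $\gamma^*$, and by (5),

$$\gamma^*\le\min\{\bar f_\infty-\varepsilon,\ f^*\}.$$

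It suffices to show that $\gamma^*\ge\bar f_\infty$. This forces $\varepsilon=0$ and $\bar f_\infty=f^*$, and the claim on cluster points follows by continuity.

Assume instead that $\gamma^*<\bar f_\infty$. Then $\gamma^*<f(0)$, so the gauge $p=p_{\gamma^*}$ is defined. Let $L$ be a Lipschitz constant for it. By (1),

$$0\le1-c_k\le\frac{\gamma_k-\gamma_{k-1}}{f(0)-\gamma^*}\longrightarrow0 .$$

All the $\omega_k$ lie in the compact set $\{x\in P\mid f(x)\ge\bar f_\infty\}$, on which $p<1$ by (G1). Hence $p(\omega_k)\le\theta$ for some constant $\theta<1$.

Write $\omega_k=s_kw_k$, where $w_k=\sum_j\mu_ju^j\in U_k$ and the $u^j$ are the vertices of $U_k$. Since $P$ is bounded and $0\notin U_0$, we have $s_k\le M$ for some constant $M$. Using $p_{t_k}\le p$, the Lipschitz bound and the Cauchy–Schwarz inequality, we obtain

$$c_k=s_k\sum_j\mu_j\,p_{t_k}(u^j)\le s_k\sum_j\mu_j\big(p(w_k)+L\|u^j-w_k\|\big)\le\theta+ML\sqrt{\sigma(U_k,w_k)}.\tag{6}$$

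As $c_k\to1$ and $\theta<1$, the variances $\sigma(U_k,w_k)$ stay away from $0$ for large $k$. This contradicts Proposition 2. ∎

**Remark 1.** The proof also covers the idealized version of CBB that computes the best simplicial bound exactly. That bound is at least the simplicial bound of the father. If it is below $f(0)$, then by (1) a pass started from it has $c=1$ and returns it, and this pass can serve as the last one.

**Remark 2.** The proof in [3] passes to the limit in the extensions $y^j$, after arguing that they remain bounded. For a general concave function, finite extensions need not be bounded: if $f(x)=-x_2$, the $(-1)$-extension along $(1,1/k)$ is $(k,1)$. Inequality (6) involves only gauge values, so the question does not arise here.

**Remark 3.** After their Theorem 5, the authors of [3] sketch a variant in which each cone receives a single pass, started from the incumbent value $\bar f<f(0)$. This variant is not part of the theorem, and we treat it only when the sets $\{f\ge t\}$ are bounded.

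On an infinite branch we now have $t_k\downarrow\bar f_\infty$. Also $c_k>1$, since otherwise $K_k$ would be removed. For $\bar f_\infty<\beta<f(0)$, concavity gives

$$p_\beta(\omega_k)\le\frac{f(0)-\bar f_\infty}{f(0)-\beta}.$$

Apply (6) with $p=p_\beta$ for large $k$, use Proposition 2, and let $\beta\downarrow\bar f_\infty$. This yields $\liminf c_k=1$. The points $y^j$ are bounded, so $\gamma_k\to\bar f_\infty$ along a subsequence, and (5) gives the conclusion of Theorem 3.

## 4 Conclusions

The convergence of CBB reduces to two estimates. Concavity along the edges drives the values of the linear programs to $1$, and the bisections drive the variance of the ω-points to $0$ along a subsequence. Inequality (6) shows that these two facts leave no gap between the lower bounds and the incumbent value. The double-simplicial bound enters only as a valid improvement, so any other valid improvement may replace it.

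The argument needs the bisections, and it gives no new proof for the pure ω-subdivision rule. It also leaves aside the variant of Remark 3 for functions with unbounded level sets.

## References

[1] Balas, E. (1971). Intersection Cuts: A New Type of Cutting Planes for Integer Programming. *Operations Research* **19** 19–39.

[2] Crouzeix, J.-P., J. A. Ferland and S. Schaible (1985). An Algorithm for Generalized Fractional Programs. *Journal of Optimization Theory and Applications* **47** 35–49.

[3] Hansen, P., B. Jaumard, C. Meyer and H. Tuy (1996, revised 2003). *Best Simplicial and Double-Simplicial Bounds for Concave Minimization*. Les Cahiers du GERAD G-96-17.

[4] Jaumard, B. and C. Meyer (1998). A Simplified Convergence Proof for the Cone Partitioning Algorithm. *Journal of Global Optimization* **13** 407–416.

[5] Kuno, T. and T. Ishihama (2015). A Convergent Conical Algorithm with ω-Bisection for Concave Minimization. *Journal of Global Optimization* **61** 203–220.

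[6] Locatelli, M. (1999). Finiteness of Conical Algorithms with ω-Subdivisions. *Mathematical Programming* **85** 593–616.

[7] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

[8] Thoai, N. V. and H. Tuy (1980). Convergent Algorithms for Minimizing a Concave Function. *Mathematics of Operations Research* **5** 556–566.

[9] Tuy, H. (1964). Concave Programming under Linear Constraints. *Soviet Mathematics* **5** 1437–1440.

[10] Tuy, H. (1991). Normal Conical Algorithm for Concave Minimization over Polytopes. *Mathematical Programming* **51** 229–245.

[11] Tuy, H. (1991). Effect of the Subdivision Strategy on Convergence and Efficiency of Some Global Optimization Algorithms. *Journal of Global Optimization* **1** 23–36.

[12] Tuy, H. (1998). *Convex Analysis and Global Optimization*. Kluwer Academic Publishers, Dordrecht.
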